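\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Unclip, Then Descend: A Short Convergence Proof for\\ Geometry-Aware Private SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
GeoClip, due to Gilani, Tasnim, Sankar, and Kosut, is a form of differentially private SGD that clips and perturbs each gradient after an adaptive affine change of coordinates. Its design rests on a convergence theorem for smooth nonconvex losses, whose published proof carries the clipping error through a second-order expansion of the loss. We give a shorter proof in which that error never enters the expansion. The hypotheses make the loss Lipschitz, so the clipped step can first be exchanged for the unclipped one, at a cost proportional to the distance between them. What remains is a step of unbiased SGD. The argument is self-contained and uses the same hypotheses. It improves all four terms of the original bound and widens the range of learning rates from $\eta<2/(3L)$ to $\eta<2/L$.
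\end{abstract}

\section{Introduction}
A model fitted to personal records can leak those records, and differential privacy (DP)~\citep{dwork} is the standard way to limit such leakage. Differentially private stochastic gradient descent (DP-SGD)~\citep{abadi} achieves it with two changes to SGD: every gradient is clipped, and Gaussian noise is added. The noise has mean zero, so the classical nonconvex analysis of SGD~\citep{ghadimi} already covers it. Clipping biases the update and needs a separate argument.

Such an argument is especially useful when it shows how to choose the clipping region. \citet{adaclip} proved a convergence bound for AdaCliP, which centers the gradient at its mean and rescales each coordinate before clipping. \citet{geoclip} introduced GeoClip, which permits any center and any invertible linear map. Their main theorem~\citep[Theorem~1]{geoclip} bounds the average squared gradient norm by four explicit terms, and balancing two of these terms determines the map. Its proof applies smoothness to the clipped update. The clipping residual then appears both in an inner product and inside a square, where it is correlated with the sampling error. The square is split into three parts, and two different moments of the residual are estimated. This is the only earlier proof of the theorem that we know.

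Other analyses of biased updates lead to different inequalities. \citet{ajalloeian} treat general gradient oracles in terms of their variance and squared bias, and \citet{koloskova} give tight guarantees for Euclidean clipping. More recently, \citet{xu} analyze clipping to an ellipsoid centered at the origin. They do not need bounded gradients, but their clipping term involves a squared trace and a lower bound on the eigenvalues of the clipping matrix.

Our proof removes the clipping \emph{before} using smoothness. Bounded gradients make the loss Lipschitz, so the loss after a clipped step can be compared directly with the loss after the unclipped step that uses the same sample and the same noise. The ingredients are familiar. Auxiliary iterates are the basis of perturbed-iterate and error-feedback analyses~\citep{mania,stich}, although ours is restarted at every step. Charging a displacement to the Lipschitz constant is routine for subgradient methods~\citep{nedic}. Controlling clipping by the second moment of the transformed gradient comes from~\citep{adaclip,geoclip}, and the unbiased step is handled as in~\citep{ghadimi}. What we add is the observation that, taken in this order, they prove the whole theorem in a few lines.

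The paper contains the following:
\begin{enumerate}[wide, labelwidth=0pt, labelindent=0pt, itemsep=4pt]
\item We give a short proof of the GeoClip convergence theorem. It yields a smaller bound, valid on a range of learning rates three times as long (Theorem~\ref{thm:convergence}).
\item We show that sharpening one scalar inequality in the proof gives the best possible numerical factor in the clipping term (Remark~\ref{rem:sharp}).
\item For completeness, we also derive the optimal transformation of~\citep[Theorem~2]{geoclip} from the Cauchy--Schwarz inequality, without matrix calculus (Theorem~\ref{thm:optimal}).
\end{enumerate}

\paragraph{Notation.}
Vectors carry the Euclidean norm $\|\cdot\|$ and matrices the Frobenius norm $\|\cdot\|_F$. The symbols $I_d$, $\Tr$, and $\Cov$ stand for the identity on $\R^d$, the trace, and the covariance matrix. We write $\theta^t=(\theta_0,\dots,\theta_t)$ for the iterates up to time $t$, and $\E_t$ for expectation given $\theta^t$.

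\section{General Framework}\label{sec:framework}
We work in the setting of~\citep{geoclip}. The objective is $f=\frac1n\sum_{k=1}^n f_k$, with differentiable $f_k:\R^d\to\R$, and the starting point $\theta_0$ is fixed. At time $t$, a center $a_t\in\R^d$ and an invertible matrix $M_t\in\R^{d\times d}$ are chosen as measurable functions of $\theta^t$. A uniform index $k_t\in\{1,\dots,n\}$ and a noise vector $N_t\sim\mathcal N(0,\sigma^2I_d)$ are then drawn, independently of each other and of the past. With $g_t=\nabla f_{k_t}(\theta_t)$, one step of GeoClip is
\begin{align}
\omega_t=M_t(g_t-a_t),\qquad
\tilde g_t=a_t+M_t^{-1}\left(\frac{\omega_t}{\max(1,\|\omega_t\|)}+N_t\right),\qquad
\theta_{t+1}=\theta_t-\eta\tilde g_t. \label{eq:update}
\end{align}

\begin{remark}
Because $\tilde g_s=(\theta_s-\theta_{s+1})/\eta$, this setting includes rules that compute $a_t$ and an invertible $M_t$ from earlier noisy gradients, such as the moving averages of~\citep[Algorithm~1]{geoclip}.
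\end{remark}

Let $\Sigma_t=\Cov(g_t\mid\theta^t)$. The matrix $M_t$ enters the bound through two quantities,
\begin{align}
\nu_t=\Tr\left[(M_t^\top M_t)^{-1}\right],\qquad
\kappa_t=\Tr\left(M_t^\top M_t\Sigma_t\right)+\|M_t(\E_t g_t-a_t)\|^2. \label{eq:nukappa}
\end{align}

\begin{theorem}[Convergence bound]\label{thm:convergence}
Let $\nabla f$ be $L$-Lipschitz and let $\theta^*$ minimize $f$. Suppose that $\|\nabla f_k(\theta)\|\le G$ for all $k$ and $\theta$, and that $\frac1n\sum_k\|\nabla f_k(\theta)-\nabla f(\theta)\|^2\le\sigma_g^2$ for all $\theta$. For every $T\ge1$ and $0<\eta<2/L$, the iteration~\eqref{eq:update} satisfies
\begin{align}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\theta_t)\|^2
&\le
\underbrace{\frac{f(\theta_0)-f(\theta^*)}{T\left(\eta-\frac{L\eta^2}{2}\right)}}_{\text{Initial gap}}
+\underbrace{\frac{L\eta}{2-L\eta}\,\sigma_g^2}_{\text{Sampling}}
+\underbrace{\frac{L\eta\sigma^2}{T(2-L\eta)}\sum_{t=0}^{T-1}\E\nu_t}_{\text{Privacy noise}}\nonumber\\
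&\quad+\underbrace{\frac{2}{T(2-L\eta)}\sum_{t=0}^{T-1}\E\big[G(G+\|a_t\|)\,\kappa_t\big]}_{\text{Clipping}}. \label{eq:new}
\end{align}
In particular, if $0<\eta<2/(3L)$, then
\begin{align}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\theta_t)\|^2
&\le
\frac{f(\theta_0)-f(\theta^*)}{T\left(\eta-\frac{3L\eta^2}{2}\right)}
+\frac{3L\eta}{2-3L\eta}\,\sigma_g^2
+\frac{L\eta\sigma^2}{T(2-3L\eta)}\sum_{t=0}^{T-1}\E\nu_t\nonumber\\
&\quad+\frac{2}{T(2-3L\eta)}\sum_{t=0}^{T-1}\E\big[\beta(a_t)\,\kappa_t\big], \label{eq:old}
\end{align}
where $\beta(a)=(G+\|a\|)\big(G+\frac{3L\eta}{2}(G+\|a\|)\big)$.
\end{theorem}
Inequality~\eqref{eq:old} is exactly Theorem~1 of \citet{geoclip}. Appendix~\ref{app:convergence} contains the complete proof of both inequalities.

\begin{remark}\label{rem:sharp}
Inequality~\eqref{eq:new} stays true when its clipping term is multiplied by $4/27$. No smaller factor works for all instances with $\sigma\ge0$. Both claims are proved in Appendix~\ref{app:sharp}, and neither is needed for Theorem~\ref{thm:convergence}.
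\end{remark}

The smaller bound suggests the same design as the original one. Take $a_t=\E_tg_t$, so that $\|a_t\|\le G$ and the second summand of $\kappa_t$ vanishes. For $\eta\le1/L$, the right side of~\eqref{eq:new} is then at most
\begin{align*}
\frac{2(f(\theta_0)-f(\theta^*))}{\eta T}+L\eta\sigma_g^2
+\frac1T\sum_{t=0}^{T-1}\E\left[L\eta\sigma^2\nu_t+4G^2\Tr\left(M_t^\top M_t\Sigma_t\right)\right].
\end{align*}
For diagonal $M_t$, this implies the AdaCliP bound~\citep[Theorem~2]{adaclip}. Shrinking $M_t$ lowers the second term in the brackets and raises the first. \citet{geoclip} therefore fix a budget $\gamma>0$ and consider the problem
\begin{align}
\underset{M\text{ invertible}}{\text{minimize}}\quad\Tr\left[(M^\top M)^{-1}\right]
\qquad\text{subject to}\quad\Tr\left(M^\top M\Sigma_t\right)\le\gamma. \label{eq:opt}
\end{align}

\begin{theorem}[{\citep[Theorem~2]{geoclip}}]\label{thm:optimal}
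Suppose $\Sigma_t=U\Lambda U^\top$, where $U$ is orthogonal and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with all $\lambda_i>0$. Put $s=\sum_i\sqrt{\lambda_i}$. The minimum in~\eqref{eq:opt} equals $s^2/\gamma$ and is attained at $M^*=(\gamma/s)^{1/2}\Lambda^{-1/4}U^\top$.
\end{theorem}
The proof in~\citep{geoclip} uses convexity and a Lagrange multiplier. Appendix~\ref{app:optimal} instead gives the matrix form of the argument that \citet[Theorem~1]{adaclip} use for diagonal matrices. We claim no novelty for it. The same problem, with objective and constraint exchanged, also underlies full-matrix AdaGrad~\citep{duchi}.

\section{Proof Overview}
The proof of Theorem~\ref{thm:convergence} uses one regularity property of $f$ for each source of error.

\textbf{Lipschitz continuity handles clipping.}
Without clipping, the update direction would be $v_t=g_t+M_t^{-1}N_t$. The noise cancels in $v_t-\tilde g_t$. What is left is a fraction of $g_t-a_t$, and that fraction is at most $\|\omega_t\|^2$. Replacing $\theta_{t+1}$ by $\theta_t-\eta v_t$ thus changes $f$ by at most $\eta G(G+\|a_t\|)\|\omega_t\|^2$, for every outcome of the sample and the noise.

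\textbf{Smoothness handles randomness.}
The direction $v_t$ is an unbiased estimate of $\nabla f(\theta_t)$ with an explicit covariance matrix. Its second moment, like that of $\omega_t$, is therefore given by an identity.

\textbf{What is no longer needed.}
The proof in~\citep{geoclip} has to bound $\E_t\|g_t+\Delta_t\|^2$, where $\Delta_t=\tilde g_t-v_t$. It does so with the inequality $\|x+y+z\|^2\le3(\|x\|^2+\|y\|^2+\|z\|^2)$, which produces every factor of $3$ in~\eqref{eq:old}. It then conditions on the clipping event to estimate both $\E_t\|\Delta_t\|$ and $\E_t\|\Delta_t\|^2$, and the latter produces the second summand of $\beta$. In our proof $\Delta_t$ is never squared. The three-way split and the second-moment estimate disappear, and the first-moment estimate reduces to the pointwise bound above.

\section{Conclusions}
The convergence theorem for GeoClip follows from the usual analysis of unbiased SGD and one use of the Lipschitz continuity of the loss. Comparing the clipped and unclipped steps before expanding the loss shortens the proof. It also shows that the restriction $\eta<2/(3L)$ and the quadratic dependence of $\beta$ on $G+\|a_t\|$ are unnecessary.

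\paragraph{Limitations.}
Like the original theorem, ours assumes bounded gradients, a batch of size one, and an invertible $M_t$, so it does not cover the low-rank variant of GeoClip. The clipping term need not vanish as $T$ grows. We do not study how well moving averages estimate the mean and covariance of the gradient.

\paragraph{Broader impact.}
The unclipped step appears only in the analysis and is never released. The algorithm and its privacy guarantee are unchanged.

\appendix

\section{Proof of Theorem~\ref{thm:convergence}}\label{app:convergence}
\begin{proof}
The gradient $\nabla f$ is $L$-Lipschitz and, as an average of the $\nabla f_k$, has norm at most $G$. Integrating it along the segment from $x$ to $y$ gives the two standard bounds
\begin{align}
f(y)\le f(x)+G\|y-x\|,\qquad
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2. \label{eq:basic}
\end{align}

\emph{Unclip.}
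Let $v_t=g_t+M_t^{-1}N_t$ and $\rho(r)=1-1/\max(1,r)$. By~\eqref{eq:update},
\begin{align*}
v_t-\tilde g_t=\rho(\|\omega_t\|)\,(g_t-a_t).
\end{align*}
We have $0\le\rho(r)\le r^2$, since $\rho$ vanishes on $[0,1]$ and never exceeds $1$. Also $\|g_t-a_t\|\le G+\|a_t\|$. The first bound in~\eqref{eq:basic} therefore gives
\begin{align}
f(\theta_{t+1})\le f(\theta_t-\eta v_t)+\eta G(G+\|a_t\|)\,\|\omega_t\|^2. \label{eq:unclip}
\end{align}

\emph{Descend.}
Given $\theta^t$, the vector $\omega_t$ has mean $M_t(\E_tg_t-a_t)$ and covariance $M_t\Sigma_tM_t^\top$, while $v_t$ has mean $\nabla f(\theta_t)$ and covariance $\Sigma_t+\sigma^2(M_t^\top M_t)^{-1}$. Since $\E\|X\|^2=\|\E X\|^2+\Tr\Cov(X)$ and $\Tr\Sigma_t\le\sigma_g^2$,
\begin{align*}
\E_t\|\omega_t\|^2=\kappa_t,\qquad
\E_t\|v_t\|^2\le\|\nabla f(\theta_t)\|^2+\sigma_g^2+\sigma^2\nu_t.
\end{align*}
Apply the second bound in~\eqref{eq:basic} with $x=\theta_t$ and $y=\theta_t-\eta v_t$, and take $\E_t$ in~\eqref{eq:unclip}:
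\begin{align}
\E_tf(\theta_{t+1})\le f(\theta_t)-\Big(\eta-\frac{L\eta^2}{2}\Big)\|\nabla f(\theta_t)\|^2
+\frac{L\eta^2}{2}\big(\sigma_g^2+\sigma^2\nu_t\big)+\eta G(G+\|a_t\|)\,\kappa_t. \label{eq:step}
\end{align}

\emph{Sum.}
We may assume that the right side of~\eqref{eq:new} is finite. Then~\eqref{eq:step} and $f\ge f(\theta^*)$ show inductively that $\E f(\theta_t)$ is finite for $t\le T$. Take expectations in~\eqref{eq:step}, sum over $0\le t<T$, and use $\E f(\theta_T)\ge f(\theta^*)$. Dividing by $T(\eta-L\eta^2/2)=T\eta(2-L\eta)/2>0$ gives~\eqref{eq:new}.

If $\eta<2/(3L)$, then $0<2-3L\eta\le2-L\eta$. As $G(G+\|a\|)\le\beta(a)$, each term of~\eqref{eq:new} is at most the corresponding term of~\eqref{eq:old}.
\end{proof}

\section{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}
\begin{proof}
For every feasible $M$, the Cauchy--Schwarz inequality $|\Tr(AB)|\le\|A\|_F\|B\|_F$ gives
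\begin{align*}
s^2=\Big(\Tr\big(M^{-1}\cdot M\Sigma_t^{1/2}\big)\Big)^2
\le\Tr\left[(M^\top M)^{-1}\right]\Tr\left(M^\top M\Sigma_t\right)
\le\gamma\Tr\left[(M^\top M)^{-1}\right].
\end{align*}
For $M=M^*$ we have $M^\top M=(\gamma/s)\Sigma_t^{-1/2}$. The constraint then holds with equality, and the objective equals $s^2/\gamma$.
\end{proof}

\section{Proof of Remark~\ref{rem:sharp}}\label{app:sharp}
\begin{proof}
For $r>1$, the ratio $\rho(r)/r^2=(r-1)/r^3$ has derivative $(3-2r)/r^4$, so its maximum is $4/27$, attained at $r=3/2$. Using $\rho(r)\le\frac4{27}r^2$ in~\eqref{eq:unclip} proves the first claim.

For the second claim we use the Huber loss, which \citet{ajalloeian} also use to exhibit the effect of a biased gradient. Let $d=n=1$ and $\sigma=0$. Set $f(\theta)=\theta^2/2$ for $|\theta|\le1$ and $f(\theta)=|\theta|-1/2$ otherwise, so that $G=L=1$ and $\sigma_g=0$. Take $\theta_0=1$, $a_t=-2$, and $M_t=1/2$. Whenever $\theta_t=1$, we get $g_t=1$, $\omega_t=3/2$, and $\tilde g_t=-2+2=0$. Hence the iterates never move, and $G(G+|a_t|)\kappa_t=27/4$ for all $t$. With a factor $c$ in its clipping term, \eqref{eq:new} reads
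\begin{align*}
1\le\frac{1}{T\eta(2-\eta)}+\frac{2}{2-\eta}\cdot\frac{27c}{4}.
\end{align*}
Letting $T\to\infty$ and then $\eta\to0$ gives $c\ge4/27$.
\end{proof}

\end{document}
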